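# On the Performance of Self-Tuned Adaptive Networks: A Memory Threshold for the Gain from Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed showed that, for small step-sizes, combination weights can be designed so that any connected network of $N$ agents performs like a fusion center. This work examines networks that are self-tuned instead: the step-sizes, and the weights on the last $m$ iterates, minimize the mean-square error of the next iterate. For nonlinear updates that track a slowly drifting model, we derive a first-order expression for the steady-state error. With $m=1$, or with nonnegative weights, every strongly connected network of identical agents is worth fewer than two agents pooling their data. With more memory, topology matters at first order, and high connectivity is harmful. Suppose the agents share their coefficients, and let $\delta$ be the relative width of the nonzero Laplacian spectrum. If $m^2\delta\le 1/60$, the network is worth at most eight agents, whatever its size. If $m^2\delta\ge25$ and the spectrum fills its range, it is worth a fixed fraction of $N$. For $m=2$, a large ring is worth $0.618N$ agents, a large three-dimensional torus $8.27$, and a complete graph at most four.

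## I. INTRODUCTION

Chen and Sayed [1] characterized the steady state of distributed stochastic-gradient strategies with small constant step-sizes. They found that the network *equalizes*: all agents reach the same error, which depends on the combination matrix only through its Perron eigenvector. They deduced that *topology is immaterial*: on every connected graph, suitable weights reproduce the centralized performance.

The second conclusion presupposes a designer. Constant step-sizes are used in order to track drift, and the best step-size depends on the drift and on the number and quality of all agents. A common substitute for this global knowledge is to tune the coefficients so that the next iterate is as accurate as possible. Versions of this principle underlie adaptive combiners [3], variable step-size rules [4], Kalman-consensus filters [5], and models of Bayesian agents [7], [8]. We call such a network *self-tuned* and ask three questions: (i) does it still equalize? (ii) how much of the $N$-fold gain from cooperation does it keep? and (iii) is topology still immaterial?

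We measure performance by $N_{\rm eff}$, the number of agents whose pooled data would give the same error. Theorem 1 shows that equalization survives on every strongly connected network. It also shows that $N_{\rm eff}<2$ for memoryless or left-stochastic combinations.

Theorem 2 identifies when memory repairs this loss. Under the spectral condition stated there, the memory needed for $N_{\rm eff}$ to grow linearly in $N$ is of order $\delta^{-1/2}$. The better the graph mixes, the smaller $\delta$ is, and the *more* memory is needed. Theorem 3 treats lattices, where a change of dimension can turn a linear gain into a bounded one. Table I collects some consequences.

**Table I.** $N_{\rm eff}$ for large $N$ and fixed $m$, when all agents use the same coefficients.

| Topology | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Ring | $2$ | $\frac{\sqrt5-1}{2}N$ | $\Theta(N)$ |
| Two-dimensional torus | $2$ | $\Theta(N)$ | $\Theta(N)$ |
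| Three-dimensional torus | $2$ | $8.27\ldots$ | $\Theta(N)$ |
| Complete graph | $2$ | $\le4$ | $\le4$ |

**Notation.** The Euclidean norm is $|\cdot|$. For random vectors, $\langle a,b\rangle=\mathbb E\,a^Tb$ and $\|a\|^2=\langle a,a\rangle$. We write $z$ for the unit delay and $\Delta=1-z$. For a polynomial $f$, $\|f\|_2$ is the Euclidean norm of its coefficients. The constants $C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, do not depend on the drift level $q$ or on the choice of steady state.

## II. FAMILY OF SELF-TUNED STRATEGIES

### A. Distributed Strategies with Memory

A network of $N\ge2$ agents tracks a model $w_i^o\in\mathbb R^M$ that drifts as

$$w_i^o=w_{i-1}^o+\xi_i,\qquad \|\xi_i\|^2=q>0. \tag{1}$$

At time $i$, agent $k$ evaluates a noisy update vector at its last iterate:

$$\hat s_{k,i}=s(u_{k,i})+v_{k,i},\qquad u_{k,i}=w_{k,i-1}-w_i^o. \tag{2}$$

It also has the last $m$ iterates of its neighborhood $\mathcal N_k\ni k$, and it computes

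$$w_{k,i}=\sum_{j=1}^m\sum_{l\in\mathcal N_k}a_{j,lk}\,w_{l,i-j}-\mu_k\hat s_{k,i},\qquad \sum_{j,l}a_{j,lk}=1. \tag{3}$$

We write $A_j=[a_{j,lk}]$ and $\tilde w_{k,i}=w_i^o-w_{k,i}$. For $m=1$ and nonnegative weights, (3) is the consensus strategy of [1].

**Definition 1 (Self-tuned steady state).** A *steady state* consists of constant coefficients and a solution of (1)–(3), for $i\in\mathbb Z$, such that $(\xi_i,\tilde w_{k,i},\hat s_{k,i})_k$ is stationary with finite second moments. It is *self-tuned* if its coefficients are optimal for a single step, with the joint law of $w_i^o$ and the variables on the right of (3) held fixed. We consider two forms of optimality.

- *Individual tuning.* Each agent chooses its own weights and step-size to minimize $\|\tilde w_{k,i}\|^2$. The weights are either free in sign or constrained to be nonnegative.
- *Common tuning.* The graph is undirected, with a fixed weighted Laplacian $L$ scaled so that $\operatorname{Tr}L=N$. The coefficients have the form $A_j=a_jI+a_j'L$ and $\mu_k=\mu$. They minimize $\frac1N\sum_k\|\tilde w_{k,i}\|^2$ among coefficients of this form.

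On an arc-transitive graph, such as a ring, a torus with equal sides, or a complete graph, coefficients that respect the symmetries have the common form. A symmetric individually tuned steady state with free weights is therefore also commonly tuned, and all our results on common tuning apply to it.

### B. Review of the Centralized Benchmark

We measure the error of agent $k$ by

$$\zeta_k=\tfrac12\langle u_{k,i},s(u_{k,i})\rangle. \tag{4}$$

For a quadratic cost, this is the excess risk, a Hessian-weighted mean-square error (MSE) of the kind evaluated in [1]. In general, it lies between $\frac{\lambda_L}{2}\|u_{k,i}\|^2$ and $\frac{\lambda_U}{2}\|u_{k,i}\|^2$, with the constants of Assumption 2 below.

Let $\sigma_k^2$ be the gradient noise power at agent $k$. A fusion center that applies gains $h_k$ to the vectors $\hat s_{k,i}$ has, to first order,

$$\zeta=\frac{\sum_kh_k^2\sigma_k^2+q}{4\sum_kh_k}.$$

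The first term is the formula of [1], which a designed network reproduces. The second is the usual lag term; see [2]. The best gains are $h_k=2\zeta^o/\sigma_k^2$, and they give

$$\zeta^o=\tfrac12\sqrt{q/\tau^o},\qquad \tau^o=\sum_k\sigma_k^{-2}. \tag{5}$$

We use (5) only as a yardstick. When $\sigma_k\equiv\sigma$, it motivates the definition

$$N_{\rm eff}=\lim\frac{\sigma^2q}{4\zeta_k^2}. \tag{6}$$

The limit is taken on a fixed network, along any sequence of self-tuned steady states with $q\to0$ for which it exists. Every statement about $N_{\rm eff}$ holds for all such limits. Limits in $N$ are taken afterwards.

### C. Relation to Prior Work

Analyses of constant step-size networks usually treat the coefficients as given. This includes the recent refinements [12], [13], in which topology enters only higher-order terms. Carli *et al.* [6] optimize a consensus matrix and a gain for long-run error, which is the designer's problem.

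The closest works concern the scalar linear-Gaussian case of individual tuning. Frongillo, Schoenebeck and Tamuz [7] introduced it for $m=1$, solved it on the complete graph, and showed that it is inefficient there. For that graph, bound (9) below can be extracted from their Lemma 7. They also showed that an additional private register restores efficiency on the complete graph. Such registers lie outside the family (3).

Dasaratha, Golub and Hak [8] allowed memory $m$ and proved that steady states exist. They showed that large dense networks can aggregate information when the agents' precisions are diverse, and can fail to do so when they are equal. They also identified the importance of negative weights. They note that the equilibrium equations can be solved analytically only in very simple cases.

By taking the small step-size limit of [1], we obtain results for arbitrary graphs, vector models and nonlinear updates. To our knowledge, the memory threshold and the linear gain on bounded-degree networks of identical agents are new even in the scalar Gaussian case.

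Some ingredients are borrowed. The centroid and the energy argument follow [1]. The use of orthogonal projections to bound disagreement is standard in Bayesian learning [9], and our existence proof adapts the fixed-point argument of [8]. Gains that stay bounded in $N$ are known for a static state and finitely many actions [10], [11]. Momentum has long been designed into averaging algorithms [14], [15]; here it results from the tuning.

## III. MODELING ASSUMPTIONS

**Assumption 1 (Network).** The graph is strongly connected.

**Assumption 2 (Update vector).** The function $s$ is common to all agents and $s(0)=0$. There exist $0<\lambda_L\le\lambda_U$ such that, for all $x,y$,

$$|s(x)-s(y)|\le\lambda_U|x-y|,\qquad x^Ts(x)\ge\lambda_L|x|^2.$$

**Assumption 3 (Drift and gradient noise).** Let $\mathcal F_i$ be the history of the stationary process in Definition 1 up to time $i$. Then

$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[v_{k,i}\mid\mathcal F_{i-1},\xi_i]=0,\qquad \langle v_{k,i},v_{l,i}\rangle=0\quad(k\ne l).$$

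Moreover, $\big|\|v_{k,i}\|-\sigma_k\big|\le\lambda_v\|u_{k,i}\|$ for constants $\sigma_k>0$ and $\lambda_v\ge0$. Under common tuning, $\sigma_k\equiv\sigma$.

**Example 1.** Consider least-mean-squares estimation with data that are independent over time and space. Let the regressors have a common covariance $R>0$ and finite fourth moments. Then $s(u)=Ru$, and the assumptions hold with $\sigma_k^2=\sigma_{n,k}^2\operatorname{Tr}R$, where $\sigma_{n,k}^2$ is the variance of the independent measurement noise. More generally, $s$ may be the gradient of any smooth strongly convex cost minimized at the origin.

## IV. PERFORMANCE OF SELF-TUNED NETWORKS

### A. Main Results

**Theorem 1 (Steady-state performance).** *Let Assumptions 1–3 hold and let $q$ be sufficiently small. In every self-tuned steady state, there is a unique $\theta\in\mathbb R^N$ with*

$$\sum_jA_j\theta=\theta,\qquad \mathbb 1^T\sum_j jA_j\theta=1. \tag{7}$$

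*For every agent, $\mu_k=2\zeta_k/\sigma_k^2+O(q^{3/4})$ and*

$$\zeta_k=\tfrac12\sqrt{q/\tau}+O(q^{3/4}),\qquad \tau=\tau^o-\sum_l\frac{(1-\theta_l)^2}{\sigma_l^2}=\Theta(1). \tag{8}$$

*If $s$ is linear and the $\xi_i$ and $v_{k,i}$ form independent i.i.d. Gaussian sequences, then self-tuned steady states of each kind exist. They can be chosen invariant under the symmetries of the problem.*

*Proof.* The details are in Appendix A. The argument has three parts.

1. Optimality confines all differences between recent iterates to order $\sqrt q$ and determines the step-sizes.
2. Fresh gradient noise then forces the weights to be bounded and the disagreement dynamics to be stable.
3. Energy conservation for the centroid gives (8). ∎

*Remark.* At a given error level, a self-tuned agent applies to its data the same gain $2\zeta/\sigma_k^2$ as the fusion center. The network then multiplies that gain by $\theta_k$. Efficiency therefore requires $\theta_k=1$ for every agent, whereas averaging produces entries that sum to one.

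### B. Useful Special Cases

**Corollary 1 (Fewer than two agents).** *Suppose that $m=1$, or that $m$ is arbitrary and the weights are nonnegative. Then, on every strongly connected network,*

$$\tau\le\tau^o-\frac{(N-1)^2}{\sum_k\sigma_k^2}. \tag{9}$$

*For identical agents, $N_{\rm eff}\le2-1/N$, with equality under common tuning with $m=1$. For nonnegative weights and arbitrary noise levels, $\tau\le2\max_k\sigma_k^{-2}$.*

*Proof.* If $m=1$, then (7) gives $\sum_k\theta_k=1$. If the weights are nonnegative, then $\theta\ge0$ and $\sum_k\theta_k\le1$, by Step D of Appendix A. In both cases $\sum_k(1-\theta_k)\ge N-1$, and (9) follows from (8) by the Cauchy–Schwarz inequality. Common tuning with $m=1$ gives $\theta_k=1/N$. The last claim follows from $\tau=\sum_k(2\theta_k-\theta_k^2)/\sigma_k^2$. ∎

For identical agents in these classes, the first-order error thus exceeds (5) by a factor of at least $\sqrt{N/2}$.

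## V. BENEFITS OF COOPERATION

Throughout this section, the tuning is common.

### A. The Memory Threshold

Let $x_-$ and $x_+$ be the smallest and largest nonzero eigenvalues of $L$, and define

$$\delta=1-x_-/x_+. \tag{10}$$

We say that a sequence of networks with $N\to\infty$ *fills its spectrum* if two conditions hold. First, $x_-$ and $x_+$ have finite limits, which we denote by the same symbols and use in (10). Second, the empirical eigenvalue distribution converges weakly to a measure $\rho$ that dominates a positive multiple of Lebesgue measure on each compact subinterval of $(x_-,x_+)$.

**Theorem 2 (Memory threshold).** *Let Assumptions 1–3 hold.*

*(a) On every network with $30m^2\delta<1$,*

$$N_{\rm eff}\le\frac{4}{1-30m^2\delta}.$$

*(b) Fix $m$ and a sequence of networks that fills its spectrum. If $m^2\delta\ge25$, or if $\delta=1$ and $m\ge3$, then*

$$\liminf_{N\to\infty}N_{\rm eff}/N>0.$$

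*Proof.* Appendix B shows that $N_{\rm eff}=N(1-\chi^2)$ for a parameter $\chi$ that also controls the damping of the network's modes. Appendix C deduces both parts. For (b), if $|\chi|\to1$, the damping vanishes at certain frequencies spaced $2\pi/m$ apart. When $m^2\delta$ is large, one of them resonates with the spectrum of $L$. This produces more disagreement than optimality allows. ∎

**Example 2 (Complete graph).** Here $\delta=0$, so $N_{\rm eff}\le4$ for every $N$ and every $m$.

**Example 3 (Random regular graphs).** For fixed degree $d\ge3$, the nonzero spectrum fills, in probability, the interval with endpoints $1\pm2\sqrt{d-1}/d$ [16], [17]. Hence $\delta=\Theta(d^{-1/2})$. The memory that separates a bounded gain from a linear one is of order $d^{1/4}$.

### B. Lattices

Consider the torus $\mathbb Z_\ell^d$, with $N=\ell^d$ and uniform edge weights. Let $G_d$ be the expected number of visits to the origin by simple random walk on $\mathbb Z^d$, counting time zero. Then $G_1=G_2=\infty$ and $G_3=1.51638\ldots$ [18].

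**Theorem 3 (Lattices).** *Let Assumptions 1–3 hold, fix $d$ and $m$, and let $\ell\to\infty$. Then $N_{\rm eff}=\Theta(N)$ if and only if $m\ge3$, or $m=2$ and $d\le2$. For $m=2$,*

$$\frac{N_{\rm eff}}{N}\to\frac{\sqrt5-1}{2}\quad(d=1),\qquad\qquad N_{\rm eff}\to\frac{4}{2-G_d}\quad(d\ge3).$$

*Proof.* See Appendix D. ∎

With $m=2$, deleting all links of a large complete graph except one spanning cycle therefore raises $N_{\rm eff}$ from at most four to about $0.618N$. The proof also identifies the limiting recursion on the ring:

$$w_i-2w_{i-1}+w_{i-2}=-\tfrac{5+\sqrt5}{4}\,Lw_{i-1}-\mu\hat s_i .$$

This is a discrete wave equation. It passes each agent's innovation around the ring without the dilution caused by averaging.

## VI. CONCLUSION

Self-tuning preserves the equalization effect of [1], but performance is no longer independent of topology. Identical agents that use memoryless or nonnegative combinations are worth fewer than two agents on any network. Under common tuning, memory of order $\delta^{-1/2}$ is necessary for a linear gain, and it is sufficient on networks that fill their spectrum.

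Three questions remain open. The theorems cover all self-tuned steady states, but we proved existence only for linear-Gaussian models. We have not shown that step-by-step retuning converges to a steady state. Finally, for $m\ge2$ and individually tuned signed weights without symmetry, (8) holds but we have not determined $\theta$.

## APPENDIX A: PROOF OF THEOREM 1

### A. Disagreement between agents

Let $V_k=\|\tilde w_{k,i}\|^2$. Under individual tuning, optimality of $\mu_k$ gives

$$\langle\tilde w_{k,i},\hat s_{k,i}\rangle=0. \tag{A1}$$

For any admissible weights $b_{l,j}$, the projection inequality gives $\langle\tilde w_{k,i},\,w_{k,i}-\sum b_{l,j}w_{l,i-j}\rangle\ge0$. By Assumption 3,

$$V_l+jq=\|w_i^o-w_{l,i-j}\|^2=\|\tilde w_{k,i}+(w_{k,i}-w_{l,i-j})\|^2 .$$

Expanding the square yields

$$\sum_{l,j}b_{l,j}\|w_{k,i}-w_{l,i-j}\|^2\le\sum_{l,j}b_{l,j}(V_l+jq)-V_k. \tag{A2}$$

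Under common tuning, (A1) and (A2) hold, with equality, after summation over $k$.

Let $P$ be an irreducible stochastic matrix whose rows are admissible weights at lag one, and let $\pi$ be its stationary distribution. Under common tuning, take $P=I-\varepsilon L$ with $\varepsilon$ small, so that $\pi$ is uniform. Apply (A2) to the rows of $I$ and of $P$, and average with $\pi$. The terms $V_k$ cancel, leaving

$$\sum_k\pi_k\|\Delta w_{k,i}\|^2\le q,\qquad \sum_{k,l}\pi_kP_{kl}\|w_{k,i}-w_{l,i-1}\|^2\le q.$$

By strong connectivity and the triangle inequality,

$$\|w_{k,i}-w_{l,i-j}\|\le C\sqrt q\qquad\text{for all }k,l\text{ and }0\le j\le m. \tag{A3}$$

### B. Size of the errors and step-sizes

Since $\tilde w_{k,i}=-u_{k,i}-\Delta w_{k,i}$, relation (A1) reads

$$2\zeta_k=-\langle\Delta w_{k,i},\hat s_{k,i}\rangle=\mu_k\|v_{k,i}\|^2-\langle\Delta w_{k,i},s(u_{k,i})\rangle. \tag{A4}$$

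Under common tuning, it is summed over $k$. Let $\kappa=\max_k\|u_{k,i}\|$. By (A3), the vectors $u_{k,i}$ differ by $O(\sqrt q)$. The first equality in (A4) and Assumptions 2–3 then give $\kappa^2\le C\sqrt q\,(1+\kappa)$. Hence $\kappa=O(q^{1/4})$ and $\|v_{k,i}\|=\sigma_k+O(q^{1/4})$.

For a lower bound, let $\mathcal S_i$ be the closed span, with scalar coefficients, of all update vectors and all differences of iterates up to time $i$. By (3),

$$\mathcal S_i=\mathcal S_{i-1}+\operatorname{span}_l\{\hat s_{l,i}\}.$$

The squared distance $U$ from $\tilde w_{1,i}$ to $\mathcal S_i$ does not depend on $i$. Let $r$ be the component of $\tilde w_{1,i-1}+\xi_i$ orthogonal to $\mathcal S_{i-1}$. Then $\|r\|^2=U+q\le\kappa^2$ and $r-\tilde w_{1,i}\in\mathcal S_i$. For $y\in\mathcal S_{i-1}$ and scalars $t_l$, Assumption 3 gives

$$\Big\|r-y-\sum_lt_l\hat s_{l,i}\Big\|^2\ge\|r\|^2-2\sum_lt_l\langle r,s(u_{l,i})\rangle+\sum_lt_l^2\|v_{l,i}\|^2\ge U+q-C\kappa^4.$$

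The infimum of the left side is $U$, so $\kappa^4\ge q/C$.

Write $\zeta=\zeta_1$. The Lipschitz property of $s$, (A3) and (A4) now give

$$\zeta=\Theta(\sqrt q),\qquad \zeta_k=\zeta+O(q^{3/4}),\qquad \mu_k=2\zeta/\sigma_k^2+O(q^{3/4}). \tag{A5}$$

### C. Boundedness of the weights

For an array $c=(c_{l,j})$ with $0\le j<m$, let $Y_i(c)=\sum c_{l,j}w_{l,i-j}$. Let $\mathcal Z$ be the space of arrays whose entries sum to zero. We claim that

$$\sqrt q\,|c|\le C\|Y_i(c)\|\qquad(c\in\mathcal Z). \tag{A6}$$

The term $-\sum_kc_{k,0}\mu_kv_{k,i}$ is orthogonal to the rest of $Y_i(c)$. By (A5), this gives $\sqrt q\,|c_{\cdot,0}|\le C\|Y_i(c)\|$, which proves the claim for arrays that use only lag zero.

Otherwise, set $c'_{l,0}=c_{l,0}+c_{l,1}$ and $c'_{l,j}=c_{l,j+1}$ for $j\ge1$. By (A3),

$$\|Y_{i-1}(c')\|\le\|Y_i(c)\|+C\sqrt q\,|c_{\cdot,0}|\le C\|Y_i(c)\|.$$

The array $c'\in\mathcal Z$ uses one lag fewer, so (A6) follows by induction.

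Finally,

$$\sum_{j,l}a_{j,lk}w_{l,i-j}-w_{k,i-1}=\Delta w_{k,i}+\mu_k\hat s_{k,i}$$

has norm $O(\sqrt q)$. By (A6), the weights are bounded.

### D. Stability of the disagreement

Define $(Tc)_{l,j}=c_{l,j+1}+\sum_ka_{j+1,lk}c_{k,0}$, with $c_{l,m}=0$. The map $T$ preserves the sum of the entries, and (3) becomes

$$Y_i(c)=Y_{i-1}(Tc)-\sum_kc_{k,0}\mu_k\hat s_{k,i}. \tag{A7}$$

The quadratic form $Q(c)=\|Y_i(c)\|^2/q$ has bounded coefficients on $\mathcal Z$. Any sequence of steady states with $q\to0$ therefore has a subsequence along which $T$, $Q$ and $\mu_k^2\sigma_k^2/q$ converge. The last limits, denoted $\nu_k$, are positive. Since $\|\mu_ks(u_{k,i})\|=o(\sqrt q)$, the limits satisfy

$$Q(c)=Q(Tc)+\sum_k\nu_k|c_{k,0}|^2. \tag{A8}$$

Extend $Q$ to a nonnegative Hermitian form. If a complex zero-sum array satisfies $Tc=\lambda c$ with $|\lambda|\ge1$, then (A8) forces $c_{\cdot,0}=0$. It follows that $c_{\cdot,j+1}=\lambda c_{\cdot,j}$ for every $j$, so $c=0$. Thus every limit of $T$ has spectral radius less than one on $\mathcal Z$.

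By compactness, $I-T$ has a uniformly bounded inverse on $\mathcal Z$ for small $q$. Hence $T$ has a unique fixed array $\vartheta$ with sum one, and $\vartheta$ is bounded. With $\theta=\vartheta_{\cdot,0}$, the fixed-point equations read $\vartheta_{\cdot,j}=\sum_{j'>j}A_{j'}\theta$. Together with the normalization, they are equivalent to (7).

If the weights are nonnegative, $T$ is a column-stochastic matrix. Then $\vartheta\ge0$ by uniqueness, and so $\sum_k\theta_k\le1$.

### E. Final expression

Let $w_{c,i}=Y_i(\vartheta)$. By (A7), $w_{c,i}=w_{c,i-1}-\sum_k\theta_k\mu_k\hat s_{k,i}$. Since $\|w_{c,i}-w_i^o\|^2$ does not depend on $i$,

$$q=2\sum_k\theta_k\mu_k\langle w_{c,i-1}-w_i^o,s(u_{k,i})\rangle-\Big\|\sum_k\theta_k\mu_k\hat s_{k,i}\Big\|^2.$$

By (A3), $w_{c,i-1}-w_i^o$ differs from $u_{k,i}$ by $O(\sqrt q)$. Substituting (A5) gives

$$q=4\zeta^2\sum_k\frac{2\theta_k-\theta_k^2}{\sigma_k^2}+O(q^{5/4})=4\zeta^2\tau+O(q^{5/4}).$$

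Since $\zeta^2=\Theta(q)$, this proves (8).

### F. Existence

In the linear-Gaussian model, let $\Pi$ be the covariance matrix of the vectors $w_i^o-w_{l,i-j}$, $0\le j<m$. Add to the tuning objective $\eta$ times the squared norm of the weights, where $0<\eta\le q$. The objective is then strongly convex in the weights and step-size. Its minimizer, and hence the next covariance matrix, is continuous in $\Pi$.

Compare with the non-cooperative update of step-size $\lambda_L/\lambda_U^2$. The new MSE is at most $(1-\lambda_L^2/\lambda_U^2)(V_k+q)+C$. For large $\bar V$, the covariance map therefore preserves the compact convex set defined by $\|w_i^o-w_{l,i-j}\|^2\le\bar V+jq$. Under common tuning, these inequalities are averaged over the agents.

Brouwer's theorem gives a fixed point, which can be taken among the matrices invariant under the symmetries of the problem. The centered Gaussian law with this covariance defines a steady state.

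The penalty leaves (A1) unchanged. For the two choices of weights used in Step A, it adds at most $C\eta\le Cq$ to the right side of (A2). Steps A–C therefore bound the coefficients uniformly in $\eta$. Letting $\eta\to0$ along a subsequence preserves both invariance and optimality. ∎

## APPENDIX B: THE LIMITING MODEL UNDER COMMON TUNING

For random vectors in $\mathbb R^N$, write $[a,b]=\frac1N\mathbb E\,a^Tb$. Write $\operatorname{av}[\cdot]$ for the average over the $N$ eigenvalues $x$ of $L$, so that $\operatorname{av}[x]=1$.

**Lemma 1 (Structure of the limit).** *Let $n=N_{\rm eff}$. There exist $\gamma>0$, $\chi\in(-1,1)$, and real polynomials $\alpha,\beta$ of degree less than $m$ with $\alpha(0)=1$, such that the following hold for*

$$p_x(z)=(1-z)\alpha(z)+xz\beta(z).$$

*(a) Neither $\alpha$ nor any $p_x$, with $x$ a nonzero eigenvalue, vanishes in $|z|\le1$.*

*(b) Let $\epsilon_i\in\mathbb R^N$ be unit white noise, and let $y_i$ be the causal solution of $p_L(z)y_i=\epsilon_i$ with stationary differences. Then*

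$$[\Delta y_i,\Delta y_{i-j}]=n\,1_{j=0}\ \ (|j|<m),\qquad [y_i,Ly_{i-j}]=\gamma n\,1_{j=0}\ \ (|j|\le m). \tag{B1}$$

*(c) We have $n=N(1-\chi^2)$, and*

$$\alpha(z)=\gamma(1-z)\beta(z)+\frac{1+\chi z^m}{n}, \tag{B2}$$

$$p_x(z)=\big(\gamma(1-z)^2+xz\big)\beta(z)+\frac{(1-z)(1+\chi z^m)}{n}. \tag{B3}$$

*(d) We have $n\ge1$, $\gamma\ge1/(2m+1)$, and*

$$4\gamma\cos^2\frac{\pi}{2m+2}\le x_+, \tag{B4}$$

$$x_-\Big(\|\alpha\|_2^2-\frac1{Nn}\Big)\le\gamma\|(1-z)\alpha\|_2^2. \tag{B5}$$

*Proof.* (a) Pass to a subsequence as in Step D of Appendix A, and set $p_x(z)=1-\sum_j(a_j+a_j'x)z^j$ with the limiting coefficients. Since $\sum_ja_j=1$, this has the stated form. The nonzero eigenvalues of $T$ are the reciprocals of the roots of the $p_x$. Restricting $T$ to $\mathcal Z$ removes one copy of the eigenvalue one, so (a) follows from Step D.

(b) By (A5) and (6), $q/(\mu\sigma)^2\to n$. The Lyapunov equation (A8) has a unique solution. Together with (A7), this shows that, over any $m+1$ consecutive instants, the inner products of differences of $w/(\mu\sigma)$ converge to those of $y$.

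Apply the summed equality (A2) with the weights $I$, and then $I-L$, placed at lag $j$. In the limit, for $1\le j\le m$,

$$[y_i-y_{i-j},y_i-y_{i-j}]=nj,\qquad \sum_{k,l}L_{kl}\,\mathbb E(y_{k,i}-y_{l,i-j})^2=0.$$

The first relation gives the first half of (B1). The second says that $[y_i,Ly_{i-j}]=0$. We define $\gamma$ by $\gamma n=[y_i,Ly_i]$. The fresh noise $\epsilon_i$ contributes one to each of $n$ and $\gamma n$, so both are at least one.

(c) For $0\le j<m$, take the inner product of $\epsilon_i=\alpha(z)\Delta y_i+\beta(z)Ly_{i-1}$ with $\Delta y_{i-j}$. By (B1),

$$1_{j=0}=n\alpha_j+\gamma n(\beta_{j-1}-\beta_j),\qquad \beta_{-1}=0.$$

This is (B2) with $\chi=\gamma n\beta_{m-1}$, and (B3) follows by substitution.

In the limit, the solution of (7) has equal entries $\theta_0=1/(N\alpha(1))$. Theorem 1 gives $n=N\theta_0(2-\theta_0)$, so $n\alpha(1)=2-\theta_0$. On the other hand, (B2) gives $n\alpha(1)=1+\chi$. Hence $\theta_0=1-\chi$ and $n=N(1-\chi^2)$.

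(d) Each $p_x$ is a product of at most $m$ factors $1-\lambda z$ with $|\lambda|\le1$. Thus $x_+\beta(0)=p_{x_+}'(0)-p_0'(0)\le2m$, and $x_+\ge1$. At $z=0$, (B2) gives $1=\gamma\beta(0)+1/n\le\gamma(2m+1)$.

For $\deg f<m$ and $h_i=f(z)\Delta y_i$, relation (B1) gives

$$[h_i,h_i]=n\|f\|_2^2,\qquad [h_i,Lh_i]=\gamma n\|(1-z)f\|_2^2.$$

The maximum of $\|(1-z)f\|_2^2/\|f\|_2^2$ is the top eigenvalue of the $m\times m$ second-difference matrix, namely $4\cos^2\frac{\pi}{2m+2}$. This proves (B4).

For $f=\alpha$, the network average of $h_i$ equals that of $\epsilon_i$, and it contributes $1/N$ to $[h_i,h_i]$. On the orthogonal complement of $\mathbb 1$ we have $L\succeq x_-I$. This proves (B5). ∎

## APPENDIX C: PROOF OF THEOREM 2

### A. The upper bound

We may assume $n\ge4$. Write

$$\epsilon_i=p_{x_+}(z)y_i-(x_+I-L)\beta(z)y_{i-1}$$

and apply the seminorm $[\,\cdot\,,L\,\cdot\,]^{1/2}$. By (B1),

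$$1\ge\sqrt{\gamma n}\,\big(\|p_{x_+}\|_2-\delta x_+\|\beta\|_2\big). \tag{C1}$$

To bound $\beta$, note that for $\deg f<r$ and complex $\lambda$,

$$\max(1,|\lambda|)\,\|f\|_2\le r\,\|(1-\lambda z)f\|_2.$$

For $|\lambda|\le1$, this holds because $f$ is a truncation of $(1-\lambda z)f\sum_{j<r}\lambda^jz^j$. For $|\lambda|>1$, use $|1-\lambda z|=|\lambda|\,|1-z/\bar\lambda|$ on the unit circle.

Factor $\gamma(1-z)^2+x_+z=\gamma(1-\lambda_1z)(1-\lambda_2z)$. Setting $z=1$ gives $x_+\le4\gamma\max(1,|\lambda_1|)\max(1,|\lambda_2|)$. Applying the last inequality twice and using (B3),

$$x_+\|\beta\|_2\le4m(m+1)\big(\|p_{x_+}\|_2+3/n\big)\le14m^2\|p_{x_+}\|_2,$$

where we used $n\ge4$ and $\|p_{x_+}\|_2\ge1$. Thus (C1) gives $\gamma n\le(1-14m^2\delta)^{-2}$.

By (B5) and $\|\alpha\|_2\ge1$, we have $n\le4\gamma n/x_-+1/N$. Also, $x_-=(1-\delta)x_+\ge(1-\delta)N/(N-1)$. Therefore

$$n\le\frac{4(1-1/N)}{(1-\delta)(1-14m^2\delta)^2}+\frac1N\le\frac4{1-30m^2\delta}.$$

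### B. Resonances avoid the spectrum

Suppose that part (b) fails. Along a subsequence, $n/N\to0$, so that $\chi\to\pm1$. By Lemma 1, we may also assume that $\alpha$ converges and that $\gamma$ has a finite positive limit. Below, constants are independent of $N$, and limits are denoted by the same symbols.

For a nonzero eigenvalue $x$, let $\mathcal V(x)=\frac1{2\pi}\int_0^{2\pi}|p_x(e^{\mathrm i\omega})|^{-2}d\omega$ be the variance of that mode. Then

$$\gamma n=\operatorname{av}[x\mathcal V(x)], \tag{C2}$$

where the zero eigenvalue contributes nothing. By Lemma 1(a), both $|p_x|$ and $|p_x'|$ are at most $K=m2^m$ on the unit circle. If $|p_x|=\varepsilon$ at some point of the circle, then $|p_x|\le2\varepsilon$ on an arc of length $\varepsilon/K$. Hence

$$\mathcal V(x)\ge\frac1{8\pi K|p_x(z)|}\qquad\text{for every }|z|=1. \tag{C3}$$

For $0<x<4\gamma$, define $\omega_x\in(0,\pi)$ by $x=4\gamma\sin^2(\omega_x/2)$. The first term of (B3) vanishes at $z=e^{\mathrm i\omega_x}$. Combining (B3), (C2) and (C3), the factor $n$ cancels:

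$$\operatorname{av}\bigg[\frac{x\,1_{0<x<4\gamma}}{|1+\chi e^{\mathrm im\omega_x}|}\bigg]\le16\pi K\gamma.$$

The integrand converges locally uniformly on $(0,4\gamma)$ away from the zeros of the limiting denominator. The limiting integrand is therefore $\rho$-integrable off those zeros. Near a zero $x^*$, the denominator is at most $C|x-x^*|$, so the integral would diverge if $x^*\in(x_-,x_+)$. In the limit, then,

$$\omega\in(0,\pi)\ \text{ and }\ 1+\chi e^{\mathrm im\omega}=0\quad\Longrightarrow\quad4\gamma\sin^2(\omega/2)\notin(x_-,x_+). \tag{C4}$$

### C. The case $(-1)^m\chi\to-1$

Before taking the limit, (B3) gives

$$p_x(-1)=(4\gamma-x)\beta(-1)+\varepsilon,\qquad \varepsilon=2(1-|\chi|)/n.$$

This affine function of $x$ is positive at $0$ and at $x_+$, by Lemma 1(a). If $4\gamma<x_+$ in the limit, then $|\beta(-1)|\le C\varepsilon$, and so $|p_x(-1)|\le C\varepsilon$ on the whole spectrum. By (C2) and (C3), this gives $C\gamma\ge1/(1-|\chi|)\to\infty$, which is impossible. Hence $4\gamma\ge x_+$ in the limit.

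Both hypotheses of part (b) imply $m\ge3$, so we may take $\omega=\pi-2\pi/m$ in (C4). The value $4\gamma\cos^2(\pi/m)$ is less than $x_+$ by (B4), so it is at most $x_-$. It follows that $\delta\le\sin^2(\pi/m)$. This contradicts both $\delta=1$ and $m^2\delta\ge25$.

### D. The case $(-1)^m\chi\to1$

Let $\varsigma=\sin\frac\pi{2m}$, and take $\omega=\pi-\pi/m$ in (C4). Using (B4) again,

$$4\gamma(1-\varsigma^2)\le x_-. \tag{C5}$$

This already excludes $\delta=1$.

Since $\|(1-z)\alpha\|_2^2+\|(1+z)\alpha\|_2^2=4\|\alpha\|_2^2$, the limit of (B5), together with (C5), gives

$$\|(1+z)\alpha\|_2^2\le4\varsigma^2\|\alpha\|_2^2.$$

We have $\alpha(-1)\ge0$ by Lemma 1(a). Lemma 2 below therefore gives $\alpha(-1)\ge1/(4\varsigma^2)$. On the other hand, (B2) gives, for every $N$,

$$0<2\gamma\,p_{x_+}(-1)=(4\gamma-x_+)\alpha(-1)+x_+\frac{1+(-1)^m\chi}{n}.$$

Thus $(1-4\gamma/x_+)\alpha(-1)\le2$, and $4\gamma/x_+\ge1-8\varsigma^2$ in the limit. With (C5), this yields

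$$\delta\le9\varsigma^2\le\frac{9\pi^2}{4m^2}<\frac{25}{m^2},$$

a contradiction. ∎

**Lemma 2.** *If $\alpha$ is real, $\deg\alpha<m$, $\alpha(0)=1$ and $\|(1+z)\alpha\|_2^2\le4\varsigma^2\|\alpha\|_2^2$, then $|\alpha(-1)|\ge1/(4\varsigma^2)$.*

*Proof.* Put $f_j=(-1)^j\alpha_j$, with $f_{-1}=f_m=0$, and let $S=\sum_jf_j=\alpha(-1)$. The hypothesis says that

$$\mathcal Q(f)=\sum_{j=0}^m(f_j-f_{j-1})^2-4\varsigma^2\sum_jf_j^2\le0.$$

The sequence $f_j^*=\varsigma+\sin\frac{(2j+1)\pi}{2m}$ vanishes at $j=-1$ and $j=m$. Its sum is $S^*=m\varsigma+1/\varsigma\ge1/\varsigma$, and

$$2f_j^*-f_{j-1}^*-f_{j+1}^*-4\varsigma^2f_j^*=-4\varsigma^3\qquad(0\le j<m).$$

Write $f=(S/S^*)f^*+e$, so that $\sum_je_j=0$. The cross term in $\mathcal Q$ vanishes, and hence

$$\mathcal Q(e)\le4\varsigma^3S^2/S^*\le4\varsigma^4S^2.$$

The Laplacian of a path with $m$ vertices has spectral gap $4\varsigma^2$, so $\mathcal Q(e)\ge e_0^2$. Therefore $1=f_0\le2\varsigma|S|/S^*+|e_0|\le4\varsigma^2|S|$. ∎

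## APPENDIX D: PROOF OF THEOREM 3

On the torus, $x_-\to0$ and $x_+\to2$, with $x_+\le2$. The limiting spectral measure $\rho_d$ is the law of $\frac1d\sum_{j=1}^d(1-\cos U_j)$, where the $U_j$ are independent uniform angles. It is symmetric about one, its density is locally bounded below on $(0,2)$, and $\int x^{-1}d\rho_d=G_d$. The cases $m=1$ and $m\ge3$ thus follow from Corollary 1 and Theorem 2. Let $m=2$.

### A. Exact equations

Set $g=1+\chi$ and $c=1/\gamma$. Then $n=Ng(2-g)$, and $3/2\le c\le5$ by Lemma 1(d). Let $D(x)$ be one minus the coefficient of $z^2$ in $p_x$, and let $F(x)=p_x(-1)$. Both are positive on the spectrum, by Lemma 1(a).

From (B2), $\beta_0=c(1-1/n)$ and $\beta_1=c\chi/n$. Hence

$$D(x)=\frac{g+(1-g)cx}{n},\qquad F(x)=(4-cx)\Big(1-\frac gn\Big)+\frac{2g}n.$$

The Yule–Walker equations for the scalar recursion $p_x(z)y_i=\epsilon_i$ give

$$\mathbb E(y_i-y_{i-1})^2=\frac2{DF},\qquad \mathbb E(y_i-y_{i-2})^2=\frac2D.$$

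These formulas also hold for $x=0$, where $\Delta y_i$ is a first-order autoregression. Thus (B1) gives

$$\operatorname{av}\Big[\frac1D\Big]=n,\qquad \operatorname{av}\Big[\frac1{DF}\Big]=\frac n2,\qquad \operatorname{av}\Big[\frac xD\Big]=\operatorname{av}\Big[\frac x{DF}\Big]=\gamma n.$$

Divide the identity $4=2D+F+\beta(1)x$ by $DF$, average, and use $\gamma n\beta(1)=n-2+g$. We obtain

$$\operatorname{av}\Big[\frac1{g+(1-g)cx}\Big]=\operatorname{av}\Big[\frac{cx}{g+(1-g)cx}\Big]=1, \tag{D1}$$

$$\operatorname{av}[1/F]=1-g/2. \tag{D2}$$

Jensen's inequality in the first average of (D1) gives $(1-g)(c-1)\ge0$, so $g\le1$. Hence $g/n\le1/N$.

Pass to any subsequence along which $g$ and $c$ converge. In the limit, $g<1$, since otherwise the second average in (D1) would give $c=1$. Also $c\le2$, since $F(x_+)>0$. If $g>0$, then (D1) passes to the limit. If $c<2$, then (D2) passes to the limit, with $F=4-cx$.

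### B. Dimensions one and two

If $g=0$, then Fatou's lemma in (D1) gives $G_d\le c$, which is false. Every subsequential limit of $g$ is therefore positive, and $n=\Theta(N)$.

For $d=1$, we have

$$\int\frac{d\rho_1(x)}{a+bx}=\frac1{\sqrt{a(a+2b)}}\qquad(a>0,\ a+2b\ge0). \tag{D3}$$

Fatou's lemma in (D2) excludes $c=2$. Equations (D1) and (D2) then become

$$2c=\frac{1+g}g,\qquad (2-g)^2(4-2c)=1.$$

Eliminating $c$ gives $(3g-4)(g^2-3g+1)=0$. The only root in $(0,1)$ is $g=(3-\sqrt5)/2$. Hence $c=(5+\sqrt5)/4$ and

$$n/N\to g(2-g)=\frac{\sqrt5-1}2.$$

By (B3), $p_x(z)\to(1-z)^2+cxz$, which is the wave equation of Section V-B.

### C. Dimensions three and higher

By Jensen's inequality, the integral of a convex function under $\rho_d$ is nonincreasing in $d$. In particular, $G_d\le G_3<1.52$.

Suppose that $g>0$ in the limit. By convexity,

$$\frac1{g+(1-g)cx}\le g+\frac{1-g}{cx},$$

so (D1) gives $c\le G_d<1.52$. Both (D1) and (D2) therefore pass to the limit. Bounding their integrals by those under $\rho_1$ and using (D3),

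$$2c\le\frac{1+g}g,\qquad (2-g)^2(4-2c)\le1.$$

Since $c\ge3/2$, the first inequality gives $g\le1/2$. The second then gives $c\ge16/9$, a contradiction. Hence $g\to0$.

If $c<2$ in the limit, then (D2) and the symmetry of $\rho_d$ give

$$1=\int\frac{d\rho_d}{4-cx}\le\int\frac{d\rho_d}{4-2x}=\frac{G_d}2<1.$$

Hence $c\to2$.

Finally, the zero eigenvalue contributes $1/(Ng)=(2-g)/n$ to the first average in (D1). The eigenvalue with wave number $\mathbf k\in(-\ell/2,\ell/2]^d$ is at least $|\mathbf k|^2/(C\ell^2)$. For $d\ge3$, it follows that $1/x$ is uniformly integrable over the nonzero eigenvalues, and so their contribution tends to $G_d/2$. Therefore $2/n\to1-G_d/2$, that is, $n\to4/(2-G_d)$. ∎
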